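\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Minimum Age of Information in Bufferless Multicast Networks with Many Update Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source that multicasts $m$ update streams to $n$ nodes over i.i.d.~shifted exponential links and ends each transmission after some number of anonymous acknowledgments. The streams arrive as Poisson processes with equal rates and total rate $\mu$. The source has no buffer and does not preempt, so each arrival is admitted at once or lost. Earlier work evaluates the policy that admits whenever it is idle. We optimize over all causal policies. For identical streams under an earliest $k$ scheme, we give a formula for the minimum average age that holds for all $m$, $n$ and $\mu$. When $k=n$, its error is an additive constant independent of $m$ and $\mu$. When $k<n$, there is also a relative error that is exponentially small in $\mu^{1/3}$. We then consider a fixed mix of stream types with arbitrary weights and fixed $n$, and let the source adapt its stopping thresholds, assuming that each type has a unique most efficient threshold. As $\mu\to\infty$ and $m/\mu^{2/3}\to\infty$, the minimum weighted age exceeds its generate-at-will value by a fraction $(C+o(1))\mu^{-2/3}$, and we find $C$ in closed form. It is attained by separating the types in time. At a fixed arrival rate per stream, the lack of a buffer therefore adds a term of order $m^{1/3}$ to the age.
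\end{abstract}

\section{Introduction}
The age of information at a receiver is the time since the generation of the newest update that it holds \cite{Kaul12}. In a multicast network, waiting for slow receivers delays the next update for everyone. Reference \cite{Zhong17} shows that stopping each transmission once the earliest $k$ of $n$ nodes have acknowledged it keeps the age bounded as $n$ grows. Reference \cite{Buyukates18} carries this scheme to multihop networks, and reference \cite{Lin24} optimizes the preemption of one multicast stream by dynamic programming.

Buyukates, Soysal and Ulukus \cite{Buyukates19} let two streams share such a network. In their first model, the source generates updates at-will and picks the stream at random. In their second model, updates arrive exogenously at a source without a buffer, and every arrival that finds the source idle is sent. They compute both ages and trace the pareto curve obtained by varying the two thresholds. This leaves open how fresh the network can be kept when the source also chooses which updates to send.

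With exogenous arrivals this choice involves a conflict. If the source holds out for the few stalest streams, it wastes time waiting for them to arrive. If it is willing to admit many streams, it serves them in random order, and the irregular spacing raises the age. The standard lower bounds for age scheduling do not capture this conflict. Those of \cite{Kadota18, Kadota19, Zhao25} depend only on the throughputs of the streams, and the policies there are guaranteed to meet them up to multiplicative factors. Reference \cite{Hsu20} treats a slotted unicast network without buffers through Markov decision processes and index policies. For at-will unicast updates, reference \cite{Kriouile21} proves that an index policy is asymptotically optimal in certain many-user settings, and reference \cite{Liyanaarachchi24} designs cyclic schedules.

In this work, we resolve the conflict for many streams with equal arrival rates and anonymous acknowledgments. We first find the at-will age region up to an additive constant, as a benchmark (Theorem~\ref{thm:will}). For $m$ identical exogenous streams under the earliest $k$ scheme, with $p=k/n$ and mean transmission time $y$, we show that the minimum age over all causal admission policies is
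\begin{align}
m\Big(\frac1p-\frac12\Big)\min_{0<x\le1}\Big(y+\frac1{\mu x}\Big)(1+p^2x^2) \label{intro}
\end{align}
up to an additive constant and, if $k<n$, a relative error that is exponentially small in $\mu^{1/3}$ (Theorem~\ref{thm:same}). Here $x$ is the admitted fraction of the arrivals that find the source idle, so the policy of \cite{Buyukates19} has $x=1$. For a fixed mix of stream types with arbitrary weights, each with a unique most efficient threshold, we find the exact leading term of the loss relative to at-will generation when $\mu$ and $m/\mu^{2/3}$ are large (Theorem~\ref{thm:types}). The relative loss is of order $\mu^{-2/3}$.

The main step is the converse, since a policy may correlate its idle periods with the states of the streams in any way. We bound the irregularity of each stream through its covariance with an accumulated admission intensity (Lemma~\ref{lem:cov}). A logarithmic potential then shows that these covariances can be small only if the source idles a lot (Lemma~\ref{lem:net}).

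Several other ingredients are known. The square-root allocation in the benchmark goes back to \cite{Ammar85}, and to \cite{Vaidya99} for evenly spaced transmissions with errors. Scheduling flows on a virtual clock is due to \cite{Zhang90}. The benefit of deliberate idling is shown in \cite{Sun17}, and arrivals are thinned according to age in \cite{Chen22}.

\section{System Model and Age Metric}\label{model}
A source sends $m$ streams to $n$ nodes, one update at a time. There are $I$ types of streams, and $m_i=\pi_im\ge1$ streams have type $i$. The link delays are independent across nodes and updates. For type $i$ they are shifted exponential with parameters $(\lambda_i,c_i)$, where $c_i>0$. The $k$th smallest of the $n$ delays, $X^{(i)}_{k:n}$, has mean $y_i(k)$, and we define
\begin{align}
y_i(k)=c_i+\frac1{\lambda_i}\sum_{l=n-k+1}^n\frac1l,\qquad \kappa_i(k)=y_i(k)\Big(\frac nk-\frac12\Big).
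\end{align}

Acknowledgments are instantaneous and \emph{anonymous}: the source sees when they arrive, but not who sent them. The schemes of \cite{Buyukates19} use no more than this. A type $i$ transmission ends at the $K$th acknowledgment, where the source chooses $K$ causally from a given set $\mathcal K_i\subseteq\{1,\dots,n\}$. A one-element set gives the earliest $k$ scheme. Let $k_i$ minimize $\kappa_i(k)$ over $\mathcal K_i$, and put
\begin{align}
y_i=y_i(k_i),\quad \kappa_i=\kappa_i(k_i),\quad p_i=\frac{k_i}n,\quad q_i=1-p_i,\quad u_i=1-q_i^2,\quad \tau=\max_i\frac{E[(X^{(i)}_{k_i:n})^2]}{y_i}.
\end{align}
Note that $\kappa_i=y_iu_i/(2p_i^2)$. The constant $\tau$ does not depend on $m$, and it stays bounded as $n$ grows if the $p_i$ stay away from $1$. We index streams by $j$, and write $y_j$, $p_j$, etc.~for the parameters of the type of stream $j$.

We call the start of a transmission an \emph{admission}. Under at-will generation, an idle source may admit a fresh update of any stream at any time. Under exogenous arrivals, the streams arrive as independent Poisson processes, each with rate $\zeta=\mu/m$. An arrival during a transmission is lost. Any other arrival is either admitted immediately or lost. A policy is any causal, possibly randomized, rule for admitting updates and choosing $K$.

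Let $\Delta_j(t)$ be the age of stream $j$ at a given node, with $\Delta_j(0)=0$. Its law is the same at every node. For positive weights $\beta_i$ that sum to $1$, the average age and the weighted age are
\begin{align}
\Delta_j=\limsup_{T\to\infty}\frac1TE\int_0^T\Delta_j(t)\,dt,\qquad J=\sum_{i=1}^I\frac{\beta_i}{m_i}\sum_{j\text{ of type }i}\Delta_j .
\end{align}
The infimum of $J$ over all policies is $J^*_{\rm will}$ under at-will generation and $J^*$ under exogenous arrivals. Throughout, we consider only policies whose average ages are finite.

\section{Age Analysis}
\subsection{At-will Update Generation}
We begin with relations that hold for every policy in both models. For an admission that reaches $K$ nodes, let $P=K/n$ and $U=P(2-P)$. The spacings between acknowledgments are independent. By optional stopping, given the past at the admission, the transmission time and $y_j(K)$ have the same expectation.

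Let $a_j(t)$ start at zero, grow at unit rate, and be multiplied by $1-P$ at each admission of stream $j$. Given everything that the source ever observes, the sets of nodes reached are independent and uniform with the observed sizes. Hence $a_j(t)$ is the conditional mean age of a node that is credited with each of its updates at admission instead of at delivery, and $E[a_j(t)]\le E[\Delta_j(t)]$. Write $a$ for the value of $a_j$ just before an admission. Summing over the admissions of stream $j$ in $[0,T]$, we have
\begin{align}
T=\sum Pa+a_j(T),\qquad 2\int_0^Ta_j(t)\,dt=\sum Ua^2+a_j(T)^2. \label{path}
\end{align}
In particular, $E[a_j(T)^2]=O(T)$.

For a quantity $g$ attached to the admissions of stream $j$, let $\av{g}_j=\lim\frac1TE\sum g$. Let $\iota$ be the limiting expected fraction of idle time. We use finitely many such limits, all of bounded sequences, and take them along one sequence $T\to\infty$ on which they all exist. There are $O(T)$ admissions in $[0,T]$, so the part of the last transmission that lies beyond $T$ has second moment $O(T)$. Together with (\ref{path}), this gives
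\begin{align}
\av{Pa}_j=1,\qquad \av{Ua^2}_j\le2\Delta_j,\qquad \iota+\sum_j\av{y_j(K)}_j=1. \label{basic}
\end{align}

Our upper bounds use \emph{clock policies}. Such a policy keeps a clock that stops during transmissions, and it always takes $K=k_j$. The clock times at which the streams are admitted are independent across streams and independent of the link delays. We start these policies in steady state: the source draws a fictitious past and sits out any fictitious transmission in progress. The true ages start at zero and are therefore no larger than the steady-state ones.

Fix a stream and a node, and drop the index $j$. Let $t_l$, $l\in\mathbb Z$, be the clock times of the admissions, as seen from a typical admission $l=0$. The gaps $G_l=t_l-t_{l-1}$ are stationary with some mean $1/x$. The last earlier admission that the node received has index $-M$, where $M$ is geometric with mean $1/p$ and independent of all clock times and transmission times. Let $V=t_0-t_{-M}$, and let $S$ be the real time between these two admissions. The graphical argument of \cite{Zhong17, Buyukates19}, which in steady state is the Palm inversion formula \cite{Baccelli03}, gives
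\begin{align}
\Delta\le E[\bar X]+\frac{E[S^2]}{2E[S]}, \label{graph}
\end{align}
where $\bar X$ is the delay of a delivered update and $E[\bar X]\le y\le\tau$. Define $\alpha_l=\sum_{d\ge0}q^dG_{l-d}$, so that $\alpha_0=G_0+q\alpha_{-1}$ is the mean of $V$ given the gaps. Conditioning on whether admission $-1$ was received gives $pE[V^2]=E[G_0^2]+2qE[G_0\alpha_{-1}]$. Squaring the recursion shows that $uE[\alpha_0^2]$ has the same value. Thus,
\begin{align}
E[V]=E[\alpha_0]=\frac1{px},\qquad \frac{E[V^2]}{2E[V]}=\frac{xu}2E[\alpha_0^2]. \label{clockage}
\end{align}

\begin{lemma}\label{lem:clock}
Suppose that a unit of clock time takes $d\ge0$ units of idle time. Suppose also that the admissions of each stream $j$ are stationary in clock time with rate $x_j$, and that their number in any interval of length $t$ has variance at most $5x_jt$. Then, with $\Lambda=d+\sum_jx_jy_j$ and $\alpha_0$ defined for stream $j$,
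\begin{align}
\Delta_j\le\Lambda\,\frac{x_ju_j}2E[\alpha_0^2]+4\tau .
\end{align}
\end{lemma}
\begin{Proof}
Condition on $M$ and the clock times of stream $j$. The mean of $S$ is then $(\Lambda-x_jy_j)V+y_jM$. Since $E[V|M]=M/x_j$, we have $\|M\|_2\le x_j\|V\|_2$. So this conditional mean has expectation $\Lambda E[V]$ and $L^2$ norm at most $\Lambda\|V\|_2$. Each other stream $j'$ adds at most $5\tau x_{j'}y_{j'}V$ to the conditional variance of $S$, and stream $j$ adds at most $\tau y_jM$. Hence $E[S^2]\le\Lambda^2E[V^2]+5\tau\Lambda E[V]$. The claim follows from (\ref{graph}) and (\ref{clockage}).
\end{Proof}

The benchmark is expressed through the square-root allocation
\begin{align}
J_0=m\Big(\sum_i\sqrt{\beta_i\pi_i\kappa_i}\Big)^2,\qquad f_i=\frac{\sqrt{\beta_i\pi_i\kappa_i}}{\sum_l\sqrt{\beta_l\pi_l\kappa_l}}. \label{J0}
\end{align}

\begin{theorem}\label{thm:will}
Under at-will generation, every policy satisfies $\sum_j\kappa_j/\Delta_j\le1$. Conversely, if positive numbers $D_j$ satisfy $\sum_j\kappa_j/D_j\le1$, then some policy has $\Delta_j\le D_j+4\tau$ for all $j$. In particular, $J_0\le J^*_{\rm will}\le J_0+4\tau$.
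\end{theorem}
\begin{Proof}
We have $2P^2/U=y_j(K)/\kappa_j(K)\le y_j(K)/\kappa_j$. By (\ref{basic}) and the Cauchy--Schwarz inequality,
\[
1\le\av{Ua^2}_j\av{P^2/U}_j\le\Delta_j\av{y_j(K)}_j/\kappa_j .
\]
Multiplying by $\kappa_j/\Delta_j$ and summing over $j$ gives the first claim. For the second, admit stream $j$ periodically in clock time, with rate $x_j=\kappa_j/(D_jy_j)$ and an independent uniform phase. Lemma~\ref{lem:clock} applies with $d=0$, $\Lambda\le1$ and $\alpha_0=1/(p_jx_j)$. The last claim follows from the Cauchy--Schwarz inequality and the choice $D_j=m_i\kappa_i/f_i$ for streams of type $i$.
\end{Proof}

We note that the threshold $k_i$ depends on neither the weights nor the other streams. Up to the additive constant, the whole pareto surface is reached by changing only how often each stream is sent.

\subsection{Exogenous Update Arrivals}
Fix any policy, and let $r_j(t)$ be the stochastic intensity of the admissions of stream $j$. It is at most $\zeta$ when the source is idle and is zero otherwise. Let $H_j(t)$ be the integral of $r_j$ since the last admission of stream $j$, or since time $0$ if there is none. Write $H$ for its value just before an admission, and define
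\begin{align}
\rho_j=\av{1}_j,\qquad h_j=\lim\frac1TE\int_0^TH_j(t)\,dt .
\end{align}
The next lemma shows that $h_j$ measures randomness in the admission ages that the policy cannot remove.

\begin{lemma}\label{lem:cov}
For every policy and every stream $j$,
\begin{align}
\av{H-1}_j=0,\qquad \av{(H-1)^2}_j=\rho_j,\qquad \av{H^3}_j\le6\rho_j,\qquad \av{a(H-1)}_j=h_j .
\end{align}
\end{lemma}
\begin{Proof}
For a nonnegative predictable process $g$, the compensation formula \cite{Bremaud81} states that $E\sum g=E\int_0^Tg\,r_j\,dt$. It applies to functions of $a_j$ and $H_j$, since both are determined by the past whenever the source is idle. For $d=1,2,3$ we have
\[
\sum H^d+H_j(T)^d=d\int_0^TH_j^{d-1}r_j\,dt,
\]
and the right side has expectation $d\,E\sum H^{d-1}$. By induction on $d$, all these terms have expectation $O(T)$. In particular $E[H_j(T)^3]=O(T)$, so $E[H_j(T)^2]=O(T^{2/3})$. This gives $\av{H}_j=\rho_j$, $\av{H^2}_j=2\rho_j$ and $\av{H^3}_j\le6\rho_j$. Next, the product $a_jH_j$ drops to zero at each admission of stream $j$, so
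\[
\sum aH+a_j(T)H_j(T)=\int_0^TH_j\,dt+\int_0^Ta_jr_j\,dt .
\]
The last integral has expectation $E\sum a$, and $E[a_j(T)H_j(T)]=O(T^{5/6})$. This proves the last claim.
\end{Proof}

We now show that the $h_j$ cannot all be small unless $\iota$ is large. Call an admission of stream $j$ \emph{regular} if $K=k_j$, and let $\varphi_j=y_j\av{\one_{K=k_j}}_j$.

\begin{lemma}\label{lem:net}
For every policy and all positive numbers $z_1,\dots,z_m$ with minimum $z$,
\begin{align}
\sum_j\big(2z_j\varphi_j-z_j^2y_jh_j\big)\le\iota\zeta\Big(1-\frac z{2\zeta}\Big)^2+\frac2{z^2}\sum_jz_j^4y_j\varphi_j . \label{net}
\end{align}
\end{lemma}
\begin{Proof}
Let $\tilde r_j(t)$ be $r_j(t)$ times the conditional probability that an admission of stream $j$ at time $t$ is regular. Then $\frac1TE\int_0^Ty_j\tilde r_j\,dt\to\varphi_j$. Let $w_j(t)$ start at zero, grow at rate $\tilde r_j$, and return to zero at every arrival of stream $j$ that finds the source idle, \emph{whether or not it is admitted}. Then $w_j\le H_j$. Whatever the policy does, $w_j$ is constant during transmissions and is reset at rate exactly $\zeta$ on the idle part $\mathcal I$ of $[0,T]$. The resets of $w_j$ and $w_j^2$ remove no more than their total growth, and $\tilde r_j\le\zeta$. Therefore,
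\begin{align}
\frac\zeta2E\int_{\mathcal I}w_j^2\,dt\le E\int_0^T\tilde r_jw_j\,dt\le\zeta E\int_{\mathcal I}w_j\,dt\le E\int_0^T\tilde r_j\,dt. \label{wmom}
\end{align}

Put $B_j=z_j^2y_jw_j$ and $B=\sum_jB_j$. By the proof of Lemma~\ref{lem:cov}, $E[B(T)^2]=O(T^{2/3})$. Define a potential $\Phi$ by $\Phi(0)=0$ and
\[
\Phi'(B)=\frac{2z-B}{z^2}\ \ \text{for }B\le z,\qquad \Phi'(B)=\frac1B\ \ \text{for }B>z .
\]
Equivalently, $\Phi'(B)=\max_{s\ge z}(2s-B)/s^2$. Hence $z_j^2\Phi'(B)\ge2z_j-B$ for every $j$. Since $\Phi''\ge-1/z^2$, a reset of $w_j$ lowers $\Phi(B)$ by at most $B_j\Phi'(B)+B_j^2/(2z^2)$. Also $E[\Phi(B(T))]\le2E[B(T)]/z=o(T)$. Comparing the growth of $\Phi(B)$ with its resets, we find
\begin{align}
E\int_0^T\sum_jy_j\tilde r_j(2z_j-B)\,dt\le\zeta E\int_{\mathcal I}\Big(B\Phi'(B)+\sum_j\frac{B_j^2}{2z^2}\Big)dt+o(T). \label{pot}
\end{align}

After an admission of stream $j$, the sum $B$ stays at the level $B-B_j$ for the whole transmission. The conditional mean length of this transmission is at least $y_j$ times the probability that it is regular. Hence,
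\begin{align}
E\int_0^T\sum_jy_j\tilde r_j(B-B_j)\,dt\le E\int_0^TB\,dt-E\int_{\mathcal I}B\,dt+o(T). \label{busy}
\end{align}
The error term comes from the part of the last transmission beyond $T$, and is $O(T^{5/6})$ by the Cauchy--Schwarz inequality.

We add (\ref{pot}) and (\ref{busy}), divide by $T$, and pass to the limit. The integral of $B$ over $[0,T]$ contributes at most $\sum_jz_j^2y_jh_j$. By (\ref{wmom}), the two terms that contain $B_j$ contribute at most $(z_j^2+z_j^4/z^2)y_j\varphi_j\le2z_j^4y_j\varphi_j/z^2$. Finally, $\zeta B\Phi'(B)-B\le\zeta(1-\frac z{2\zeta})^2$. For $B\le z$ this follows by maximizing a quadratic, and for $B>z$ the left side is below $\zeta-z$. Combining these bounds gives (\ref{net}).
\end{Proof}

In the following theorem the streams are identical, and we drop the type index.

\begin{theorem}\label{thm:same}
Let $I=1$ and $\mathcal K=\{k\}$. Let $x$ be the smaller of $1$ and the positive root of $p^2x^2(1+2\mu yx)=1$, and put
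\begin{align}
g=\Big(\frac1p-\frac12\Big)\Big(y+\frac1{\mu x}\Big)(1+p^2x^2),\qquad \delta=q^2\exp\Big(-\frac{1-x}{qx}\Big), \label{gdef}
\end{align}
with $\delta=0$ if $k=n$. Then, for all $m$, $n$ and $\mu$,
\begin{align}
mg-2y\le J^*\le(1+\delta)\,mg+4\tau .
\end{align}
\end{theorem}
\begin{Proof}
Differentiation shows that $x$ attains the minimum in (\ref{intro}), so that (\ref{intro}) equals $mg$.

\emph{Lower bound.} By Lemma~\ref{lem:cov}, $1$ and $H-1$ are orthogonal with respect to $\av{\cdot}_j$, and both have squared norm $\rho_j$. By (\ref{basic}), $\av{a}_j=1/p$ and $\av{a^2}_j<\infty$, so $\rho_j>0$. Bessel's inequality gives
\[
\Delta_j\ge\frac u2\av{a^2}_j\ge\frac u{2\rho_j}\Big(\frac1{p^2}+h_j^2\Big).
\]
The right side is jointly convex in $(\rho_j,h_j)$. With $\rho=\sum_j\rho_j$ and $h=\frac1m\sum_jh_j$, we obtain
\begin{align}
J\ge\frac{mu}{2\rho}\Big(\frac1{p^2}+h^2\Big). \label{bessel}
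\end{align}
Let $x'=\rho/(\mu\iota)$, which lies in $(0,1]$. Since $\iota+\rho y=1$, we have $1/\rho=y+1/(\mu x')$. Taking all $z_j=z$ in Lemma~\ref{lem:net} gives
\[
z(2\rho y+\iota)-z^2\Big(ymh+2\rho y^2+\frac\iota{4\zeta}\Big)\le\iota\zeta\qquad\text{for all }z>0 .
\]
Maximizing over $z$ yields $\rho y(\rho y+\iota)\le\iota\zeta y(mh+2\rho y)$, that is, $h\ge x'-2\rho y/m$. Hence $h^2\ge x'^2+2x'(h-x')\ge x'^2-4\rho y/m$. Substituting in (\ref{bessel}) and minimizing over $x'$ gives $J\ge mg-2y$.

\emph{Upper bound.} Let the clock show $\zeta$ times the accumulated idle time. On this clock, the streams arrive as independent unit rate Poisson processes, which are independent of the link delays. Each stream alternates between being open and being blocked. Its first arrival after it opens is admitted, after a unit exponential wait $W_l$. The stream is then blocked for $(s-qW_l)^+$ units of clock time, where $s\ge0$ is a constant.

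Let $\xi_l=(W_l-s/q)^+$, which has mean $e^{-s/q}$ and second moment $2e^{-s/q}$. If $q=0$, both $\xi_l$ and $e^{-s/q}$ are read as zero. Then
\[
G_l=s+W_l-qW_{l-1}+q\xi_{l-1},\qquad \alpha_0=\frac sp+W_0+\sum_{d\ge1}q^d\xi_{-d}.
\]
The mean gap $s+p+qe^{-s/q}$ increases from $1$ to $\infty$ with $s$. We choose $s$ to make it equal to $1/x$, so that $s\ge1/x-1$. By independence, $\mathrm{Var}[\alpha_0]\le1+2\delta/u$.

We next check the variance condition of Lemma~\ref{lem:clock}. The opening times form a renewal process with cycle length $Y=W+(s-qW)^+$ and $E[Y]=1/x$. Since $Y$ is a $1$-Lipschitz function of $W$, we have $\mathrm{Var}[Y]\le1$. Lorden's inequality \cite{Lorden70} bounds the mean number of renewals in $[0,t]$, counting one at $0$, by $xt+x^2E[Y^2]\le xt+2$. Each cycle contains one admission. So the mean number $N(t)$ of further admissions within time $t$ after a typical one is also at most $xt+2$. The count of a stationary point process in an interval of length $t$ has variance $xt+2x\int_0^t(N(t')-xt')\,dt'$ \cite{Daley03}, and this is at most $5xt$.

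Lemma~\ref{lem:clock} now applies with $\Lambda=m/\mu+mxy$, and gives
\[
\Delta_j\le m\Big(y+\frac1{\mu x}\Big)\Big(\frac u2\Big(\frac1{p^2}+x^2\Big)+x^2\delta\Big)+4\tau .
\]
The claim follows because $\frac u2(p^{-2}+x^2)\ge ux/p\ge x^2$.
\end{Proof}

Since $x\le(2\mu yp^2)^{-1/3}$, the error $\delta$ decays exponentially in $\mu^{1/3}$. It is already small at moderate loads. Take $(\lambda,c)=(1,1)$ as in \cite{Buyukates19}, with $\mu=10$, large $n$ and $p=0.82$. Then $x\approx0.30$, $g\approx2.33$ and $\delta<10^{-7}$. For comparison, \cite[Theorem 2]{Buyukates19} shows that admitting every arrival that finds the source idle gives the age $m(y+1/\mu)/p+O(1)$. With its own best threshold, this is about $3.29m$.

We remark that the identities of the nodes would help little in Theorem~\ref{thm:same}. Suppose that the source sees them and that $n\ge2$. Let $\Delta_j$ be averaged over the nodes, and let $a$ and $a^{(2)}$ be the node averages of the credited ages and of their squares. The $k$ nodes reached form a uniform sample, so an admission lowers $a$ by an amount with mean $pa$ and variance at most $pq\,a^{(2)}/(n-1)\le p\,a^{(2)}/n$. The area identity in (\ref{path}), applied to each node, gives $p\av{a^{(2)}}_j\le2\Delta_j$. Applied to $a$, it then gives $u\av{a^2}_j\le2(1+\frac1n)\Delta_j$. The rest of the proof is unchanged, so the lower bound holds after division by $1+\frac1n$.

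\subsection{Exogenous Update Arrivals of Multiple Types}
We now allow several types, arbitrary weights and adaptive thresholds. With $f_i$ as in (\ref{J0}), let
\begin{align}
v_i=\frac{p_if_i}{\pi_iy_i},\qquad C=3\sum_{i=1}^If_i\Big(\frac{v_i}2\Big)^{2/3}.
\end{align}
Here $v_i/m$ is the rate at which a node receives a given type $i$ stream in the at-will benchmark.

\begin{theorem}\label{thm:types}
Fix $n$, $I$ and the parameters $\pi_i$, $\beta_i$, $\lambda_i$, $c_i$, $\mathcal K_i$. Suppose that each $k_i$ is the only minimizer of $\kappa_i(k)$ over $\mathcal K_i$. If $\mu\to\infty$ and $m/\mu^{2/3}\to\infty$, then
\begin{align}
J^*=J_0\Big(1+C\mu^{-2/3}+o(\mu^{-2/3})\Big).
\end{align}
This is attained by policies that send every type $i$ update to the earliest $k_i$ nodes.
\end{theorem}
\begin{Proof}
Put $\eps=\mu^{-1/3}$, $\ell=m\eps$ and $\sigma_i=(2v_i^2)^{-1/3}$. Then $m\eps^2\to\infty$, $\zeta=1/(\ell\eps^2)$, and
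\begin{align}
C=\sum_if_i\Big(\frac1{\sigma_i}+v_i^2\sigma_i^2\Big)=\frac32\sum_i\frac{f_i}{\sigma_i}. \label{Cform}
\end{align}

\emph{Lower bound.} It suffices to consider policies with $J\le J_0(1+C\eps^2)$. For a type $i$ admission let $A=v_ia/m-1$, and write $[g]_i=y_i\sum_{j\text{ of type }i}\av{g}_j$. In this notation, (\ref{basic}) gives
\begin{align}
\Big[\frac P{p_i}(1+A)\Big]_i=f_i,\qquad \frac J{J_0}\ge\sum_i\Big[\frac U{u_i}(1+A)^2\Big]_i,\qquad \iota+\sum_i\Big[\frac{y_i(K)}{y_i}\Big]_i=1. \label{scaled}
\end{align}
Since $\sum_if_i=1$, these combine to
\begin{align}
\frac J{J_0}-1\ge\iota+\sum_i[Q_i]_i,\qquad Q_i=\frac U{u_i}(1+A)^2-\frac{2P}{p_i}(1+A)+\frac{y_i(K)}{y_i}. \label{lagr}
\end{align}
For a regular admission, $Q_i=A^2$. For $K\ne k_i$, the minimum of $Q_i$ over $A$ is $\frac{y_i(K)}{y_i}\big(1-\frac{\kappa_i}{\kappa_i(K)}\big)>0$. So in that case $Q_i\ge b(1+A^2)$ for a fixed $b>0$. It follows from (\ref{lagr}) that
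\[
Z_i:=[A^2\one_{K=k_i}]_i=O(\eps^2),\qquad [(1+A^2)\one_{K\ne k_i}]_i=O(\eps^2).
\]
The last relation in (\ref{scaled}) shows that $[1]_i$ is bounded. The first then shows that $[1]_i$ and $[\one_{K=k_i}]_i$ both equal $f_i+O(\eps)$. We apply Lemma~\ref{lem:cov}, using the Cauchy--Schwarz inequality on the regular admissions and H\"older's inequality on the others:
\begin{align*}
\frac{v_i}m\sum_{j\text{ of type }i}y_ih_j=[A(H-1)]_i
&\le\sqrt{Z_i[1]_i}+[A^2]_i^{1/2}\,[|H-1|^3]_i^{1/3}\,[\one_{K\ne k_i}]_i^{1/6}\\
&=\sqrt{f_iZ_i}+o(\eps).
\end{align*}
Now take $z_j=1/(\sigma_i\ell)$ in Lemma~\ref{lem:net} for the streams of type $i$, and divide (\ref{net}) by $\zeta$. We have $z/\zeta=O(\eps^2)$, and the last term becomes $O(\eps/m)=o(\eps^2)$. Hence,
\[
\iota\ge\sum_i\Big(\frac{2f_i\eps^2}{\sigma_i}-\frac{\eps\sqrt{f_iZ_i}}{\sigma_i^2v_i}\Big)-o(\eps^2).
\]
Completing the square gives
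\[
Z_i-\frac{\eps\sqrt{f_iZ_i}}{\sigma_i^2v_i}\ge-\frac{f_i\eps^2}{4\sigma_i^4v_i^2}=-\frac{f_i\eps^2}{2\sigma_i}.
\]
Thus, by (\ref{lagr}) and (\ref{Cform}), $J/J_0-1\ge\iota+\sum_iZ_i\ge C\eps^2-o(\eps^2)$, uniformly over the policies considered.

\emph{Upper bound.} We construct a clock policy in which each type has its own slots, and the clock runs at a different speed in the slots of each type. Fix $L>1$. Implied constants below may depend on $L$, and we let $L\to\infty$ at the end.

\emph{Step 1: Frames.} Let $\omega_i=\pi_iy_i/f_i$. For each $\nu>0$, the positive integers $N$ for which every $N\omega_i$ is within $\nu$ of an integer $N_i$ form a set with bounded gaps, because a rotation of a torus is uniformly recurrent. Let $\nu\to0$ so slowly that $\sqrt\nu/\eps\to\infty$ and such an $N$ exists in $[\sqrt\nu/\eps,2\sqrt\nu/\eps]$. Then $N\eps\to0$ and $N_i=N\omega_i(1+o(\eps))$. Define
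\[
F=\sum_i\frac{m_iy_i}{N_i},\qquad \Pi_i=N_iF,\qquad f_i'=\frac{m_iy_i}{\Pi_i}.
\]
We have $F\sim m/N$, so $F/\ell\to\infty$. Also $\Pi_i=\Theta(m)$, $\sum_if_i'=1$ and $f_i'=f_i+o(\eps)$. Therefore,
\begin{align}
\sum_i\frac{\beta_im_i\kappa_i}{f_i'}=J_0\sum_i\frac{f_i^2}{f_i'}=J_0\Big(1+\sum_i\frac{(f_i-f_i')^2}{f_i'}\Big)=J_0\big(1+o(\eps^2)\big). \label{tune}
\end{align}
Divide clock time into frames of length $F$, and divide each frame in the same way into one slot of length $f_i'F$ for each type $i$. Each type $i$ stream independently draws a phase $\chi$, uniform on the type $i$ slots in $[0,\Pi_i)$. Its nominal admission times are $\chi+l\Pi_i$. They all lie in type $i$ slots, where they bring a mean transmission time of $m_iy_i/(f_i'\Pi_i)=1$ per unit of clock time. A uniform shift of the whole pattern makes the system stationary and does not affect what follows.

\emph{Step 2: The policy.} Before admission $l$, a type $i$ stream waits for $\ell W_l$ units of clock time. The $W_l$ are i.i.d., with hazard rate $1/\sigma_i$ on $[0,L]$ and $\eta_0=\min_{i'}1/\sigma_{i'}$ after that, and they are truncated at $\eps^{-1/2}$. Let $\xi_l$ and $\hat\xi_l$ be $W_l$ and $\min(W_l,L)$ with their means subtracted. We start each wait so that the admission occurs at
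\begin{align}
t_l=\chi+l\Pi_i+\ell D_l,\qquad D_l=\xi_l+p_i\sum_{d\ge1}\Big(1-\frac1L\Big)^{d-1}\hat\xi_{l-d}. \label{disp}
\end{align}
The starting time $t_l-\ell W_l$ depends only on $\chi$ and the earlier waits, and it is within $O(\ell)$ of the nominal time. So there is a constant $L'$ such that the first $\ell L$ units of each wait lie within $\ell L'$ of a type $i$ slot. Since $\ell\eps^{-1/2}=o(\Pi_i)$, successive waits of a stream do not overlap when $\eps$ is small.

Let $\eta(t)$ be the largest $1/\sigma_i$ among the types that have a slot within $\ell L'$ of $t$. Since $F/\ell\to\infty$, its average is $\bar\eta=\sum_if_i/\sigma_i+o(1)$. We let a unit of clock time at $t$ take $\eps^2\eta(t)$ units of idle time. Each stream then arrives with rate $\eta(t)/\ell$ in clock time, so the source can realize the required hazard rates by independent thinning. When a wait reaches the truncation point, the source makes a \emph{dummy} transmission: it stops the clock and rejects all arrivals for an independent time distributed as $X^{(i)}_{k_i:n}$. In Steps 3 and 4, we treat dummies as genuine updates.

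\emph{Step 3: Age in clock time.} For a type $i$ stream, (\ref{disp}) gives $D_l-D_{l-1}=\xi_l-q_i\xi_{l-1}+\gamma_l$, where
\[
\gamma_l=p_i(\hat\xi_{l-1}-\xi_{l-1})-\frac{p_i}L\sum_{d\ge2}\Big(1-\frac1L\Big)^{d-2}\hat\xi_{l-d}.
\]
Hence $\alpha_0=\Pi_i/p_i+\ell\big(\xi_0+\sum_{d\ge0}q_i^d\gamma_{-d}\big)$. Write $o_L(1)$ for a quantity that vanishes when $\eps\to0$ and then $L\to\infty$. We have $\mathrm{Var}[\xi_0]=\sigma_i^2+o_L(1)$. The first term of $\gamma_l$ is $o_L(1)$ in $L^2$ because $W_l$ has an exponential tail. The second is $o_L(1)$ in $L^2$ because the $\hat\xi_l$ are independent and centered. Since $p_i\ell/\Pi_i=v_i\eps(1+o(1))$, (\ref{clockage}) with $x=1/\Pi_i$ gives
\begin{align}
\frac{E[V^2]}{2E[V]}=\frac{m_i\kappa_i}{f_i'}\Big(1+\eps^2\big(v_i^2\sigma_i^2+o_L(1)\big)\Big). \label{step3}
\end{align}

\emph{Step 4: Age in real time.} Let $\Gamma_i(t)$ be the integral from $0$ to $t$ of the indicator of the type $i$ slots, and let $D^{(i)}$ have the law of $D_0$ for type $i$. The type $i$ admissions between clock times $t$ and $t'$ have mean total transmission time $E[\Gamma_i(t'-\ell D^{(i)})-\Gamma_i(t-\ell D^{(i)})]$. Since $\sum_i\Gamma_i(t)=t$, the mean real time between $t$ and $t'$ is $\Lambda(t'-t)+\psi(t')-\psi(t)$, where $\Lambda=1+\eps^2\bar\eta$ and
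\[
\psi(t)=\sum_iE\big[\Gamma_i(t-\ell D^{(i)})-\Gamma_i(t)\big]+\eps^2\int_0^t(\eta(t')-\bar\eta)\,dt' .
\]
The function $\psi$ has period $F$, and its second term is $O(\eps^2F)=o(\ell)$. Let $d(t)$ be the distance from $t$ to the nearest slot boundary. Each $\Gamma_i$ is $1$-Lipschitz and is linear within $d(t)$ of $t$, and $E[D^{(i)}]=0$. So the first term is at most $2\ell\sum_iE\big[|D^{(i)}|\one_{\ell|D^{(i)}|>d(t)}\big]$ in absolute value. The $D^{(i)}$ have bounded second moments, and $d(t_l)/\ell\to\infty$ in probability. Consequently $\|\psi(t_l)\|_2=o(\ell)$.

Now fix a type $i$ stream and a node, and write
\[
S=\Lambda V+\Psi+R,\qquad \Psi=\psi(t_0)-\psi(t_{-M}),\qquad V=M\Pi_i+\ell(D_0-D_{-M}).
\]
Condition on $M$ and the clock times of this stream. In a window of length $V=O(mM)$, the number of admissions of any stream differs by $O(1)$ from $V$ divided by its period. The streams are independent, so $R$ has conditional variance $O(mM)$. The conditioning changes the mean transmission time of only the fixed stream, so $R$ has conditional mean $O(M)$. Thus $R$ changes $E[S^2]$ by $O(m)=o(\ell^2)$.

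Because $\Pi_i$ is a multiple of $F$, the sequence $\psi(t_l)$ is stationary, and so $E[\Psi|M]=0$. It follows that $E[V\Psi]=\ell E[(D_0-D_{-M})\Psi]=o(\ell^2)$. Also $E[\Psi^2]=o(\ell^2)$. We conclude that
\[
E[S^2]=\Lambda^2E[V^2]+o(\ell^2),\qquad E[S]=\Lambda E[V]+O(1).
\]
Since $E[V]=\Theta(m)$ and $m\eps^2\to\infty$, (\ref{graph}) and (\ref{step3}) give
\begin{align}
\Delta_j\le\frac{m_i\kappa_i}{f_i'}\Big(1+\eps^2\big(\bar\eta+v_i^2\sigma_i^2+o_L(1)\big)\Big). \label{step4}
\end{align}

\emph{Step 5: Dummies.} Each admission is independently a dummy with probability $p_0\le\exp(-\eta_0\eps^{-1/2})$. Suppose that the node was credited with a dummy. Until its next credited delivery, its true age is larger by the real time between the admission of its last genuine update and that of the dummy. Each of these two intervals spans a geometric number of periods, and each period contains $O(m)$ transmissions and $O(m)$ idle time. So both have $L^4$ norm $O(m)$. By H\"older's inequality, the extra area per admission has mean $O(m^2\sqrt{p_0})$. This adds $O(m\sqrt{p_0})=o(m\eps^2)$ to the age, so (\ref{step4}) holds for the true age as well.

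Summing (\ref{step4}) with the weights $\beta_i$ and using (\ref{tune}) and (\ref{Cform}), we obtain $J\le J_0\big(1+\eps^2(C+o_L(1))\big)$. Letting $L\to\infty$ completes the proof.
\end{Proof}

We note the role of the slots. With a clock of constant speed and one common mean wait $\sigma$, the same construction gives the constant $\min_\sigma\sum_if_i(1/\sigma+v_i^2\sigma^2)=3(\sum_if_iv_i^2/4)^{1/3}$. By Jensen's inequality, this exceeds $C$ unless all $v_i$ are equal. Separating the types lets the source concentrate its idle time on the streams that suffer most from irregular service.

\begin{corollary}\label{cor:cube}
Fix the parameters as in Theorem~\ref{thm:types}, fix the arrival rate $\zeta$ of each stream, and let $m\to\infty$. Then,
\begin{align}
J^*-J^*_{\rm will}\sim C\Big(\sum_i\sqrt{\beta_i\pi_i\kappa_i}\Big)^2\zeta^{-2/3}m^{1/3}.
\end{align}
If the streams instead have unequal arrival rates in a fixed interval $[\zeta_1,\zeta_2]\subset(0,\infty)$, then $J^*-J^*_{\rm will}=\Theta(m^{1/3})$.
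\end{corollary}
\begin{Proof}
The first claim follows from Theorems~\ref{thm:will} and \ref{thm:types} with $\mu=\zeta m$. The source can thin its arrivals, so $J^*$ is nonincreasing in each arrival rate. Comparing with the common rates $\zeta_1$ and $\zeta_2$ gives the second claim.
\end{Proof}

By contrast, a source that stores the latest arrival of each stream can follow the schedule of Theorem~\ref{thm:will} and send the stored update. This adds at most $1/\zeta$ to each age, for every $m$. The unbounded loss in Corollary~\ref{cor:cube} is therefore due to the missing buffer. We have not determined its leading constant for unequal arrival rates, nor whether the term $\delta$ in Theorem~\ref{thm:same} can be replaced by an exact correction when $k<n$.

\end{document}
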